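# The Price of Calibration in AI-Assisted Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that advises a human expert seldom knows how confident the expert is. Some calibrated confidence values are then known to mislead a rational decision maker, one whose decisions are monotone in her own confidence and in the classifier's. In this paper, we ask whether calibration itself is to blame and, if so, how much it costs. We first show that there are tasks in which an uncalibrated classifier leads to perfect decisions while *every* calibrated classifier is useless. Then, we determine the worst-case loss exactly. If the two types of error cost $c_0$ and $c_1$, and each confidence value may be miscalibrated by at most $\alpha\le 1/2$, the loss is
$$\frac{c_0c_1}{(\sqrt{c_0}+\sqrt{c_1})^2}\,\big(1-\sqrt{2\alpha}\big)^2 .$$
For perfect calibration, we also find the exact price with any ordered set of decisions. A single recalibration algorithm, which pairs violators instead of pooling them, approaches this price for all decision makers and utilities at once. Finally, we show that human-alignment, the established remedy, can make matters worse when the expert's confidence is not observed. In one family of tasks, alignment alone permits accuracy $1$ and calibration alone permits accuracy close to $3/4$, but the two together permit only $1/2+o(1)$.

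## 1 Introduction

Classifiers that support doctors, judges or loan officers usually report a confidence value, and this value is usually required to be calibrated. The requirement looks harmless. If the decision maker has no information of her own, the true conditional probability of the label is calibrated and is also the best possible advice.

Experts do have information of their own. Corvelo Benz and Gomez Rodriguez [1], motivated by evidence that uncalibrated advice can be more helpful [2], modeled a rational expert as one whose decision is monotone in both her confidence and the classifier's. They exhibited calibrated classifiers, including the true conditional probability given the features, under which all monotone policies are suboptimal. As a remedy, they proposed human-aligned calibration and obtained it by multicalibration.

Their remedy reads the expert's confidence on each case before giving advice, and most deployed classifiers cannot do so. For these *blind* classifiers, the negative result says only that some calibrated confidence values are bad. A better choice of calibrated values might always match the best uncalibrated ones, or it might recover nothing. To our knowledge, this question has not been raised before.

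**Our contributions.** We define the price of calibration as the worst-case utility gap between the best blind classifier and the best calibrated blind classifier, and we determine it exactly. We first give a lower bound that needs only one binary feature and three levels of human confidence (Theorem 1). Then, we match it with a recalibration algorithm that uses no data about the decision maker or her utility (Theorem 2). Further, for binary decisions, we find the whole trade-off between calibration error and utility (Theorem 5). Finally, we show that a blind classifier satisfying human-aligned calibration may be worthless, even when a blind and perfectly aligned classifier yields perfect decisions (Theorem 7). When the utility is accuracy, the results read as follows.

| Requirement on a blind classifier | Worst-case loss of accuracy |
|---|---|
| Report $P(Y=1\mid X)$, or recalibrate by isotonic regression | $1/2$ |
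| Be perfectly calibrated | $1/4$ |
| Have calibration error at most $\alpha$ at every value | $(1-\sqrt{2\alpha})^2/4$ |
| Satisfy $\alpha$-aligned calibration | $1/2-O(\alpha^{1/3})$ |

**Further related work.** Later work on human-alignment has measured its effect in a human subject study [3] and shown that it speeds up the learning of a decision policy [4]. The utility bounds in [1, 4] fix the confidence function and compare policies, whereas we compare classes of confidence functions. Other negative results concern rules for combining given calibrated predictors [5, 6]. Bansal et al. [7] showed that the most accurate model need not be the best teammate. Feng and Tang [8] also optimize a predictor under a calibration budget. In their work, the agent takes predictions at face value and miscalibration serves a designer whose interests may differ from the agent's. In ours, interests coincide and the agent has private information.

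Our algorithm starts from isotonic regression [9, 10], which preserves the ROC convex hull [11] and is therefore free of cost for a decision maker without private information. Bin merging [12] and randomized transport of scores [13] have been used to reconcile calibration with fairness constraints. Splitting a distribution into two-point distributions with a common mean is a classical device, familiar from the Skorokhod embedding [14].

## 2 A Model of AI-Assisted Decision Making with Blind Classifiers

We use the model of [1]. A *process* is a joint distribution of the classifier's features $X$, a label $Y\in\{0,1\}$ and the decision maker's confidence $H$. The confidence $H$ lies in a finite ordered set $\mathcal H$ and may depend on information the classifier lacks. It is *monotone* if $P(Y=1\mid H=h)$ is nondecreasing in $h$. We write $\eta(X)=P(Y=1\mid X)$.

The decision maker takes a decision $t\in\mathcal T$ and receives utility $u(t,Y)$. In [1], decisions are binary, so $\mathcal T=\{0,1\}$. In Sections 3 and 4, we allow any compact $\mathcal T\subseteq[0,1]$ containing $0$ and $1$. We work with the losses
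$$\ell_0(t)=u(0,0)-u(t,0),\qquad \ell_1(t)=u(1,1)-u(t,1).$$
We assume that both are continuous, that $\ell_0$ is nondecreasing and $\ell_1$ nonincreasing, and that the error costs $c_0=\ell_0(1)$ and $c_1=\ell_1(0)$ are positive. This covers all utilities in [1]. Accuracy corresponds to binary decisions with $c_0=c_1=1$.

**Definition 1 (Blind confidence).** A confidence $B\in[0,1]$ is *blind* if $B=f_B(X,U)$, where $U$ is noise independent of $(X,H,Y)$.

All confidences take finitely many values. A policy $\pi(h,b)\in\mathcal T$ is *monotone* if it is nondecreasing in both arguments. The *risk* of $B$ is the smallest expected loss that a rational decision maker can reach with it,
$$R(B)=\inf_{\pi\text{ monotone}}\mathbb E\big[\ell_Y(\pi(H,B))\big].$$
The noisy monotone policies of [1] are mixtures of these policies and give the same infimum.

**Definition 2 (Calibration and alignment).**

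- $B$ is *uniformly $\alpha$-calibrated* if $|P(Y=1\mid B=b)-b|\le\alpha$ for every value $b$. It is *perfectly calibrated* if this holds with $\alpha=0$.
- $B$ is *$\alpha$-calibrated* if the same inequality holds after conditioning on some event of probability at least $1-\alpha$.
- $B$ is *$\alpha$-aligned* if there is an event $E$, with $P(E\mid H=h)\ge1-\alpha/2$ for all $h$, such that
$$P(Y=1\mid H=h,B=b,E)\le P(Y=1\mid H=h',B=b',E)+\alpha$$
whenever $h\le h'$, $b\le b'$ and both sides are defined. It is *perfectly aligned* if this holds with $\alpha=0$.

The last two notions are those of [1], with sizes of sets read as probabilities, and their conjunction is *$\alpha$-aligned calibration*. We also use $\mathrm{ECE}(B)=\mathbb E\,|P(Y=1\mid B)-B|$. Separating the exceptional event shows that $\alpha$-calibration implies $\mathrm{ECE}(B)\le2\alpha$.

**Definition 3 (Price of calibration).**
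$$\mathrm{Price}_u(\alpha)=\sup\Big[\inf_{B\text{ blind, uniformly }\alpha\text{-calibrated}}R(B)\;-\;\inf_{S\text{ blind}}R(S)\Big],$$
where the supremum is over all processes in which $\eta(X)$ is not almost surely constant.

The excluded processes matter only at $\alpha=0$, where they admit no calibrated blind confidence other than a constant. We return to them in Section 7.

## 3 Impossibility of AI-Assisted Decision Making Under Blind Calibration

All our lower bounds come from one family. In a *staircase process*, $X\in\{1,\dots,N\}$, the probabilities $\eta(x)\in(0,1)$ increase with $x$, and
$$H=X+Y .$$
One may think of a doctor whose examination is decisive but who overreacts to a risk factor $X$. The useful advice is to discount her confidence when $X$ is large. Indeed, the blind confidence $S=1-X/N$ satisfies $Y=H+NS-N$. Hence, it is perfectly aligned and $R(S)=0$. A calibrated confidence, by contrast, tends to rise with the risk factor.

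The following quantity measures the resulting loss:
$$\kappa(u)=\max_{m,r\in[0,1]}\ \min_{t\in\mathcal T}\ \big\{m(1-r)\,\ell_0(t)+(1-m)\,r\,\ell_1(t)\big\}.\tag{1}$$
For binary decisions, it equals
$$\kappa=\frac{c_0c_1}{(\sqrt{c_0}+\sqrt{c_1})^2},$$
and for the squared loss on $\mathcal T=[0,1]$ it equals $1/8$ (Lemma 8). All proofs are in Appendix A.

**Theorem 1.** *For every utility $u$ and every $\varepsilon>0$, there is a process with a binary feature, nonconstant $\eta$ and a monotone $H$ with three levels such that:*

1. *some blind, perfectly aligned $S$ has $R(S)=0$;*
2. *for every blind, perfectly calibrated $B$, the risk $R(B)$ is attained by a policy that ignores $B$, and $R(B)\ge\kappa(u)-\varepsilon$.*

For example, let $X$ be uniform on $\{1,2\}$ with $\eta(1)=0.4$ and $\eta(2)=0.6$. The decision maker reaches accuracy $80\%$ alone, $80\%$ with any perfectly calibrated blind classifier, and $100\%$ with $S$.

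## 4 Achieving the Optimal Price via Pairing

Let $S$ be any blind confidence. Index its values in increasing order by $1,\dots,K$, and write $m_s=P(S=s)>0$ and $p_s=P(Y=1\mid S=s)$. The usual ways of calibrating $S$ either replace $s$ by $p_s$, which may reverse the order of its values, or pool values, which erases that order. Both can destroy all the usefulness of $S$, as we will see in Section 6. Our algorithm keeps enough of the order to match Theorem 1.

Isotonic regression of $(p_s)$ with weights $(m_s)$ partitions $\{1,\dots,K\}$ into consecutive blocks $A$ with increasing means $r_A=P(Y=1\mid S\in A)$. By its characterization through the greatest convex minorant [10, Chapter 1],
$$\sum_{s\in A,\ s\le l}m_s(p_s-r_A)\ge0\quad\text{for all }l\in A,\quad\text{with equality at }l=\max A.\tag{2}$$
We split each block into groups that have mean $r_A$ and contain at most two values of $S$.

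**Algorithm 1 (Pairing violators).** Initialize the remaining masses to $\mu_s=m_s$. For each block $A$, from left to right, repeat the following steps while some mass remains in $A$.

1. Let $i$ be the first index of $A$ with $\mu_i>0$.
2. Let $j$ be the first index of $A$ with $\mu_j>0$ and $p_j<r_A$. If there is none, let $j=\max A$.
3. If $p_i=r_A$, set $(x,y)=(\mu_i,0)$. Otherwise, take the largest $x\le\mu_i$ and $y\le\mu_j$ with $x(p_i-r_A)=y(r_A-p_j)$.
4. Create the next group $g$, with $(i_g,j_g,r_g)=(i,j,r_A)$. Move into it mass $x$ from value $i$ and mass $y$ from value $j$.

A case with $S=s$ is assigned to a random group $G$, in proportion to the mass that each group took from $s$.

For example, take four equally likely values with $(p_s)=(0.6,0.6,0.4,0.4)$. Isotonic regression returns a constant, whereas Algorithm 1 returns the groups $\{1,3\}$ and $\{2,4\}$. In general, both endpoints $i_g$ and $j_g$ are nondecreasing in $g$. On seeing $g$, the decision maker can therefore compromise between her decisions at $i_g$ and $j_g$ while remaining monotone. A small perturbation of $G$ then makes the group means distinct, and we report these means as confidence values.

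**Theorem 2.** *Suppose $\eta(X)$ is not constant. For every blind $S$ and every $\varepsilon\in(0,1)$, there is a blind, perfectly calibrated $B$, determined by $\varepsilon$ and the distribution of $(X,S,Y)$, such that*
$$R(B)\le R(S)+\kappa(u)+\varepsilon\max\{c_0,c_1\}$$
*simultaneously for every decision maker's confidence $H$ and every utility $u$.*

**Corollary 3.** *For every utility, $\mathrm{Price}_u(0)=\kappa(u)$.*

Thus the price does not grow with the number of features or confidence levels. Knowing the decision maker's distribution and utility does not lower it either. The algorithm also works with finite data, none of which needs to involve humans.

**Proposition 4.** *Let $\varepsilon,\xi\in(0,1)$. Run Algorithm 1 on the empirical distribution of $n$ independent samples of $(S,Y)$, send unobserved values of $S$ to the first group, and report $B=(1-\varepsilon)r_G+\varepsilon G/K$. Then $n=O((K+\log(1/\xi))/\varepsilon^2)$ samples ensure that, with probability at least $1-\xi$, we have $\mathrm{ECE}(B)\le3\varepsilon$ and the bound of Theorem 2 holds for every $H$ and $u$.*

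## 5 AI-Assisted Decision Making Under Approximate Calibration

From now on, decisions are binary. We determine how much utility a given calibration error can buy.

**Theorem 5.** *For every $\alpha\in[0,1/2]$,*
$$\mathrm{Price}_u(\alpha)=\frac{c_0c_1}{(\sqrt{c_0}+\sqrt{c_1})^2}\,\big(1-\sqrt{2\alpha}\big)^2 .$$
*The lower bound holds with a binary feature, a monotone $H$ with three levels, and a perfectly aligned benchmark $S$. For $\alpha>0$, the upper bound is obtained by a post-processing of $S$ that does not depend on the decision maker.*

Pairing does not exploit the tolerance $\alpha$, so the upper bound needs a different construction. We exchange cases between values of $S$ that are out of order, in a ratio set by the error costs. A fixed point argument provides exchanges after which no two values are out of order by more than the tolerance allows, and every exchanging pair is exactly at this limit.

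The price falls steeply near $\alpha=0$, but it remains large at realistic tolerances. In the example of Section 3, no uniformly $0.02$-calibrated blind classifier permits accuracy above $84\%$. The square root is not specific to our choice of calibration error.

**Proposition 6.** *Fix $c_0$ and $c_1$. If uniform $\alpha$-calibration is replaced in Definition 3 by $\alpha$-calibration, or by $\mathrm{ECE}(B)\le\alpha$, then the price is $\kappa-\Theta(\sqrt\alpha)$ as $\alpha\to0$.*

## 6 Impossibility of Useful Human-Aligned Calibration for Blind Classifiers

When the classifier observes $H$, alignment and calibration are compatible with optimal decisions, since $P(Y=1\mid X,H)$ has both properties. For a blind classifier, asking for both can cost as much as any requirement can. Let
$$\bar\kappa=\frac{c_0c_1}{c_0+c_1}>\kappa .$$
In every process, the better of the two constant decisions has risk at most $\bar\kappa$.

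**Theorem 7.** *For every sufficiently small $\alpha>0$, there is a process with monotone $H$ in which:*

1. *some blind, perfectly aligned $S$ has $R(S)=0$;*
2. *for every $\varepsilon>0$, some blind, perfectly calibrated $B$ has $R(B)\le\kappa+\varepsilon$;*
3. *every blind $B$ that satisfies $\alpha$-aligned calibration has $R(B)\ge\bar\kappa-25(c_0+c_1)\alpha^{1/3}$.*

*The lower bound in part 3 also holds for $B=\eta(X)$ and for the isotonic recalibration of $S$.*

This is consistent with the guarantee in [1] that, under alignment, a monotone policy is nearly optimal among policies that use the same confidence. Here that guarantee is met because little information is left to use. In this process, every calibrated blind confidence of substantial value is misaligned. Alignment is therefore not a safe criterion for choosing among calibrated blind classifiers.

## 7 Discussion and Limitations

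**Randomization.** Our constructions are randomized, and our lower bounds hold against randomized classifiers. If $X$ has no atoms, randomization is unnecessary for a given decision maker. The purification theorem of Dvoretzky, Wald and Wolfowitz [15], applied to the finitely many measures $P(X\in\cdot\,,H=h,Y=y)$, gives a function of $X$ with the same joint distribution of $(B,H,Y)$. We do not determine the price for deterministic classifiers on features with atoms.

**Confidence values.** As in [1], the decision maker may react to arbitrarily small differences in confidence, and Theorem 2 relies on this. The proof of Theorem 5 shows what a coarser display costs: values spaced at least $\delta/K$ apart are obtained by replacing $\alpha$ with $\alpha-\delta$ in the bound. If $\eta(X)$ is constant, the upper bound of Theorem 5 still holds for every $\alpha>0$. At $\alpha=0$, the loss can then approach $\bar\kappa$, by Eq. (7) below with $\delta=0$.

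**Decision making setting.** Our results are worst-case statements about a decision maker who uses the best monotone policy, and we report no experiments. Staircase processes are stylized, and the loss in a given application may be much smaller. Moreover, a strictly increasing transformation of $B$ leaves $R(B)$ unchanged. The cost we identify is thus distinct from the behavioral benefit of rescaling confidence values observed in [2].

## 8 Conclusions

For a classifier that does not observe the human's confidence, calibration has an unavoidable cost, and we have computed its worst case exactly. In terms of accuracy, perfect calibration costs one quarter. Standard recalibration can cost twice as much, and so can human-aligned calibration. Observing the human's confidence is therefore essential to human-aligned calibration, whichever algorithm is used to achieve it.

## A Proofs

We repeatedly use that a blind confidence is independent of $(H,Y)$ given $X$.

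### A.1 Additional Lemmas

**Lemma 8.** *For binary decisions, $\kappa(u)=\kappa$. For $\mathcal T=[0,1]$ and $\ell_y(t)=(t-y)^2$, $\kappa(u)=1/8$.*

*Proof.* Let $x=m(1-r)$ and $y=(1-m)r$. By Cauchy–Schwarz, $\sqrt x+\sqrt y\le1$.

For binary decisions, the minimum in Eq. (1) is $z=\min\{c_0x,c_1y\}$. Hence $\sqrt{z/c_0}+\sqrt{z/c_1}\le1$, which means $z\le\kappa$. Equality holds at $m=1-r=\sqrt{c_1}/(\sqrt{c_0}+\sqrt{c_1})$.

For the squared loss, the minimum is $xy/(x+y)\le\sqrt{xy}/2\le1/8$, with equality at $m=r=1/2$. ∎

**Lemma 9.** *In a staircase process with $N=2$ or with uniform $X$, the confidence $H$ is monotone.*

*Proof.* The probability $P(Y=1\mid H=h)$ is $0$ at $h=1$ and $1$ at $h=N+1$, which settles $N=2$. For uniform $X$ and $2\le h\le N$, the conditional odds are $\eta(h-1)/(1-\eta(h))$, which increase with $h$. ∎

**Lemma 10.** *Algorithm 1 is well defined and creates at most $K$ groups. They satisfy $i_g\le j_g$ and $P(Y=1\mid G=g)=r_g$, and the sequences $(i_g)$, $(j_g)$ and $(r_g)$ are nondecreasing. On the event $S\in A$, we have $S=i_G$ if $p_S\ge r_A$, and $S=j_G$ otherwise.*

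*Proof.* We claim that Eq. (2) remains true with $\mu$ in place of $m$ throughout the algorithm. If it holds before a step, then $p_i\ge r_A$. If $p_i=r_A$, the step changes none of the sums. If $p_i>r_A$, the full sum is zero, so step 2 finds an index $j>i$ with $p_j<r_A$. After the step, the sums with $l\ge j$ are unchanged, and the sums with $l<j$ have only nonnegative terms. This proves the claim.

Each step creates a group of positive mass and mean $r_A$, and exhausts at least one index. Within a block, the candidate sets in steps 1 and 2 only shrink, so $i_g$ and $j_g$ never decrease. Blocks are processed in increasing order. Finally, positive mass is taken from $j$ only when $p_j<r_A$, while $p_i\ge r_A$ always holds. ∎

### A.2 Proof of Theorem 1

Take a staircase process with $N=2$ and $P(X=2)=m\in(0,1)$. Part 1 was shown in Section 3, and $H$ is monotone by Lemma 9.

Let $B$ be blind and perfectly calibrated, and let $z(B)=P(X=2\mid B)$. Then $B=\eta(1)+(\eta(2)-\eta(1))z(B)$, so $z$ is increasing. For a monotone policy $\pi$, the decision $t(B)=\pi(2,B)$ is nondecreasing. The event $H=2$ consists of the cases $(X,Y)=(2,0)$ and $(X,Y)=(1,1)$. Hence, the expected loss is at least
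$$(1-\eta(2))\,\mathbb E\big[z(B)\,\ell_0(t(B))\big]+\eta(1)\,\mathbb E\big[(1-z(B))\,\ell_1(t(B))\big].$$
In each expectation, the two factors are monotone in $B$ in the same direction, so their covariance is nonnegative. Since $\mathbb E\,z(B)=m$, the expected loss is at least
$$\min_{t\in\mathcal T}\big\{m(1-\eta(2))\,\ell_0(t)+(1-m)\,\eta(1)\,\ell_1(t)\big\}.$$
If $t^*$ is a minimizer, this value is attained by ignoring $B$ and deciding $0$, $t^*$ and $1$ at $H=1,2,3$, respectively. The value is continuous in $(m,\eta(1),\eta(2))$. Letting this triple approach $(m^*,r^*,r^*)$, where $(m^*,r^*)$ attains the maximum in Eq. (1), concludes the proof. ∎

### A.3 Proof of Theorem 2

**A monotone policy on groups.** Fix $H$, $u$ and a monotone policy $\pi$ for $S$. For each block $A$, let $m_A=P(p_S\ge r_A\mid S\in A)$, and let $t_A$ attain the minimum in Eq. (1) at $(m_A,r_A)$. For a group $g$ of block $A$, define
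$$\pi'(h,g)=\operatorname{median}\{\pi(h,i_g),\ t_A,\ \pi(h,j_g)\}.$$
The median is nondecreasing in its arguments. Thus $\pi'$ is monotone in $h$ and, by Lemma 10, in $g$ within a block. If $g'$ belongs to a later block than $g$, then
$$\pi'(h,g)\le\pi(h,j_g)\le\pi(h,i_{g'})\le\pi'(h,g').$$
So $\pi'$ is monotone.

**Its loss.** Let $T=\pi(H,S)$ and $T'=\pi'(H,G)$, and suppose $S\in A$. If $p_S\ge r_A$, then $S=i_G$, so either $T'=T$ or $T<T'\le t_A$. If $p_S<r_A$, then $S=j_G$, so either $T'=T$ or $t_A\le T'<T$. Since the losses are nonnegative and monotone,
$$\ell_Y(T')-\ell_Y(T)\le \mathbf 1\{p_S\ge r_A\}(1-Y)\,\ell_0(t_A)+\mathbf 1\{p_S<r_A\}\,Y\,\ell_1(t_A).\tag{3}$$
Given $S\in A$, the right-hand side has expectation at most
$$m_A(1-r_A)\,\ell_0(t_A)+(1-m_A)\,r_A\,\ell_1(t_A)\le\kappa(u).$$
Therefore $\mathbb E\,\ell_Y(T')\le\mathbb E\,\ell_Y(T)+\kappa(u)$.

**Breaking ties.** Define another random group $G'$ by
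$$P(G'=g\mid X)=P(G=g)\Big(1+\frac{(g-\mathbb EG)(\eta(X)-\mathbb EY)}{K}\Big).$$
These numbers are nonnegative and sum to one. The variable $G'$ has the same distribution as $G$, and
$$P(Y=1\mid G'=g)=\mathbb EY+\frac{(g-\mathbb EG)\operatorname{Var}\eta(X)}{K}$$
is strictly increasing in $g$.

Using an independent coin, let $\tilde G=G'$ with probability $\varepsilon$ and $\tilde G=G$ otherwise. Then
$$b_g:=P(Y=1\mid\tilde G=g)=(1-\varepsilon)r_g+\varepsilon P(Y=1\mid G'=g)$$
is strictly increasing. Hence $B=b_{\tilde G}$ is blind and perfectly calibrated, and it does not depend on $H$ or $u$. The policy $(h,b_g)\mapsto\pi'(h,g)$ is monotone and has expected loss at most $\mathbb E\,\ell_Y(T')+\varepsilon\max\{c_0,c_1\}$. Taking the infimum over $\pi$ concludes the proof. Corollary 3 follows from Theorems 1 and 2. ∎

### A.4 Proof of Proposition 4

With the stated number of samples, the empirical distribution $\hat P$ of $(S,Y)$ is within total variation distance $\varepsilon$ of the true one, with probability at least $1-\xi$ [16]. Assume this is so.

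The reported values are strictly increasing in $g$ and within $\varepsilon$ of $r_g$. Under $\hat P$, group $g$ has mean $r_g$. Hence,
$$\mathrm{ECE}(B)\le\varepsilon+\sum_g\big|\mathbb E[(Y-r_g)\mathbf 1\{G=g\}]\big|\le\varepsilon+\|P-\hat P\|_1\le3\varepsilon .$$

Define $\pi'$ as in Appendix A.3, using empirical quantities. The pointwise bound in Eq. (3) holds at observed values of $S$, and at unobserved values we use the bound $\max\{c_0,c_1\}$. The resulting bound is a function of $(S,Y)$ with values in $[0,\max\{c_0,c_1\}]$ and $\hat P$-expectation at most $\kappa(u)$. Its true expectation is therefore at most $\kappa(u)+\varepsilon\max\{c_0,c_1\}$. ∎

### A.5 Proof of Theorem 5

The case $\alpha=0$ follows from Corollary 3 and Lemma 8, so let $\alpha>0$.

**Exchanges.** Fix $w\in(0,2\alpha)$ and a blind $S$, with $m_s$ and $p_s$ as in Section 4. Write $d_{ij}=p_i-p_j$ and
$$\mathcal V=\{(i,j): i<j,\ d_{ij}>w\}.$$
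A vector $f\in[0,\infty)^{\mathcal V}$ moves, for each $(i,j)\in\mathcal V$, mass $f_{ij}/c_0$ from value $i$ up to $j$ and mass $f_{ij}/c_1$ from value $j$ down to $i$. The mass of value $s$ that stays in place is
$$k_s=m_s-\sum_jf_{sj}/c_0-\sum_if_{is}/c_1 .$$
Let $\mathcal D$ be the nonempty, compact, convex set of vectors $f$ with all $k_s\ge0$. Each $f\in\mathcal D$ defines a randomized post-processing $S'$ of $S$, with
$$M_s:=P(S'=s)=k_s+\sum_jf_{sj}/c_1+\sum_if_{is}/c_0>0 .$$
The means $q_s=P(Y=1\mid S'=s)$ are continuous in $f$ and satisfy
$$M_s(p_s-q_s)=\sum_jf_{sj}d_{sj}/c_1-\sum_if_{is}d_{is}/c_0 .\tag{4}$$
We call $(i,j)$ *active* if $f_{ij}>0$. In that case, $i$ is a *left end*, $j$ is a *right end*, and each is a *partner* of the other.

**Lemma 11.** *There is $f\in\mathcal D$ such that:*

- *(a) no index is both a left end and a right end;*
- *(b) $q_i-q_j=w$ for all active pairs;*
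- *(c) $q_i-q_j\le w$ for all $i<j$.*

*Proof.* Let $F_{ij}(f)=q_i-q_j-w$ for $(i,j)\in\mathcal V$. By Brouwer's theorem, the map $f\mapsto\operatorname{proj}_{\mathcal D}(f+F(f))$ has a fixed point. This point solves the variational inequality [17]
$$\langle F(f),f'-f\rangle\le0\quad\text{for all }f'\in\mathcal D.\tag{5}$$

Suppose $(i,s)$ and $(s,j)$ are both active. Then $(i,j)\in\mathcal V$. Decrease $f_{is}$ and $f_{sj}$ by a small $\zeta>0$ and increase $f_{ij}$ by $\zeta$. This leaves $k_i$ and $k_j$ unchanged and increases $k_s$, so the new vector lies in $\mathcal D$. The inner product in Eq. (5) is $\zeta w>0$, a contradiction. This proves (a). By Eq. (4), it follows that $q_s<p_s$ at left ends, $q_s>p_s$ at right ends, and $q_s=p_s$ elsewhere.

An active coordinate can be decreased within $\mathcal D$, so Eq. (5) gives $q_i-q_j\ge w$ for active pairs. If a left end $i$ had $k_i=0$, then $q_i$ would be an average of the values $p_j$ of its partners. This is impossible, because each of them satisfies $p_j<q_j\le q_i-w$. Symmetrically, $k_j>0$ at right ends, and $k_s=m_s>0$ elsewhere. Thus every coordinate can be increased within $\mathcal D$, and Eq. (5) gives $F_{ij}\le0$ on $\mathcal V$. This proves (b).

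For (c), let $i<j$. If $i$ is a right end, let $i'$ be one of its partners, and otherwise let $i'=i$. In both cases, $i'\le i$ and $p_{i'}\ge q_{i'}\ge q_i$. Symmetrically, there is $j'\ge j$ with $p_{j'}\le q_{j'}\le q_j$. If $q_i-q_j>w$, then $(i',j')\in\mathcal V$ and $F_{i'j'}>0$, a contradiction. ∎

**Calibration.** Take $f$ from Lemma 11 and let
$$\beta_s=\tfrac12\Big(\max_{i\le s}q_i+\min_{j\ge s}q_j\Big).$$
This sequence is nondecreasing, and (c) gives $|\beta_s-q_s|\le w/2$. With $\delta=\alpha-w/2$, the values $b_s=(1-\delta)\beta_s+\delta s/K$ lie in $[0,1]$ and increase in steps of at least $\delta/K$. Hence $B=b_{S'}$ is blind and uniformly $\alpha$-calibrated.

**Upper bound.** Given a monotone policy $\pi$ for $S$, use $\pi(H,S')$, which is monotone in $(H,B)$. Moving a case up can add loss only if $Y=0$, and then adds at most $c_0$. Moving a case down can add loss only if $Y=1$, and then adds at most $c_1$. Hence,
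$$R(B)-R(S)\le\sum_{(i,j)}f_{ij}\big[(1-p_i)+p_j\big]=\sum_{(i,j)}f_{ij}(1-d_{ij}),$$
where the sums run over active pairs.

Let $e_s=|p_s-q_s|$, which is positive at all ends. By (b), $e_i+e_j=d_{ij}-w$ for active pairs. Using Eq. (4) with (a), and then Cauchy–Schwarz, we obtain
$$1\ge\sum_{s\text{ an end}}M_s=\sum_{(i,j)}f_{ij}d_{ij}\Big(\frac1{c_1e_i}+\frac1{c_0e_j}\Big)\ge\frac1\kappa\sum_{(i,j)}f_{ij}\,\frac{d_{ij}}{d_{ij}-w}.$$
The identity
$$(1-\sqrt w)^2d-(1-d)(d-w)=(d-\sqrt w)^2$$
shows that $1-d\le(1-\sqrt w)^2\,d/(d-w)$ for all $d>w$. Therefore $R(B)-R(S)\le\kappa(1-\sqrt w)^2$. Letting $w\uparrow2\alpha$ proves the upper bound, which also settles the case $\alpha=1/2$.

**Lower bound.** Let $\theta=\sqrt{c_1}/(\sqrt{c_0}+\sqrt{c_1})$, so that $\kappa=\sqrt{c_0c_1}\,\theta(1-\theta)$. For $d,m\in(0,1)$, take the staircase process with $N=2$, $P(X=2)=m$ and
$$\eta(1)=(1-d)(1-\theta),\qquad\eta(2)=\eta(1)+d .$$
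Then $c_0(1-\eta(2))=(1-d)\sqrt{c_0c_1}\,(1-\theta)$ and $c_1\eta(1)=(1-d)\sqrt{c_0c_1}\,\theta$.

For a blind $B$ and a monotone $\pi$, let $D=\pi(2,B)$, $\tau=P(D=0)$ and $\gamma=-\operatorname{Cov}(\mathbf 1\{X=2\},D)$. We have
$$P(X=2,D=1)=m(1-\tau)-\gamma,\qquad P(X=1,D=0)=(1-m)\tau-\gamma .$$
Counting only the errors at $H=2$, the expected loss is at least
$$(1-d)\sqrt{c_0c_1}\,\big[(1-\theta)m+(\theta-m)\tau-\gamma\big].\tag{6}$$
Since $D$ is nondecreasing in $B$, we have $\operatorname{Cov}(B,D)\ge0$, and so
$$d\gamma=-\operatorname{Cov}(Y,D)\le\operatorname{Cov}(B-Y,D)=\mathbb E\big[(B-P(Y=1\mid B))(D-\mathbb ED)\big].$$
If $B$ is uniformly $\alpha$-calibrated, the right-hand side is at most $\alpha\,\mathbb E|D-\mathbb ED|=2\alpha\tau(1-\tau)$.

For $\alpha<1/2$, choose $d=\sqrt{2\alpha}$ and $m=\theta(1-d)+(1-\theta)d$. Then $\gamma\le d\tau(1-\tau)$, and the bracket in Eq. (6) is at least
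$$\theta(1-\theta)(1-d)+d(\tau-1+\theta)^2 .$$
Hence $R(B)\ge\kappa(1-d)^2$, whereas the perfectly aligned $S=1-X/2$ has $R(S)=0$. ∎

### A.6 Proof of Proposition 6

Uniform $\alpha$-calibration implies both of the other requirements, so both prices are at most $\kappa(1-\sqrt{2\alpha})^2$.

Conversely, both requirements imply $\mathrm{ECE}(B)\le2\alpha$. The covariance bound above then gives $d\gamma\le2\alpha$. For small $\alpha$, choose $m=\theta$ and $d=\sqrt{2\alpha/(\theta(1-\theta))}$. The bracket in Eq. (6) is at least $\theta(1-\theta)(1-d)$, so $R(B)\ge\kappa(1-d)^2$. ∎

### A.7 Proof of Theorem 7

Let $c=c_0/(c_0+c_1)$, so that $c_0(1-c)=c_1c=\bar\kappa$. Let $\delta=\alpha^{1/3}$ and assume $\delta\le(1-c)/2$. Set $J=\lceil1/\alpha\rceil$ and $N=J^2$. Take the staircase process with uniform $X$ and
$$\eta(x)=c+\delta x/N .$$
With $v=c(1-c)/2$, we have $\eta(x)(1-\eta(x))\ge v$ for all $x$. The confidence $H$ is monotone by Lemma 9. Part 1 was shown in Section 3, and part 2 follows from Theorem 2.

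Every monotone policy has the form $\mathbf 1\{H>t(B)\}$, where $t(b)\in\{0,\dots,N+1\}$ is nonincreasing in $b$. Regardless of $Y$, it decides $1$ if $X>t(B)$ and $0$ if $X<t(B)$. For a blind $B$, its expected loss is therefore at least
$$(1-\lambda)(\bar\kappa-c_0\delta),\qquad\text{where }\lambda=P(X=t(B)).\tag{7}$$
It suffices to show that $\lambda\le12\delta/v$, because $\bar\kappa/v=2(c_0+c_1)$.

The isotonic recalibration of $S$ is constant, since $P(Y=1\mid S)$ is decreasing. For this confidence and for $B=\eta(X)$, the threshold $t(B)$ is a nonincreasing function of $X$. It can equal $X$ for at most one value of $X$, so $\lambda\le1/N\le\delta$.

In the remainder, let $B$ satisfy $\alpha$-aligned calibration, and let $E$ be the event in the definition of alignment.

**Step 1: alignment forces useful confidence values to be localized.** Write $P_b$ and $\mathbb E_b$ for conditioning on $B=b$. Define
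$$\varepsilon_b=P_b(E^c),\qquad g_b=\big(v\,P_b(X=t(b))-\alpha-\delta\big)_+ .$$
We claim that
$$g_b\,P_b\big(|X-t(b)|>J\big)\le 4/J+8\varepsilon_b .\tag{8}$$
We may assume $g_b>0$, so that $t=t(b)\in\{1,\dots,N\}$. Choose an integer $x\in[t+1,t+J]$ with $P_b(X=x)\le1/J$. Let
$$A=\{t<H\le x\},\qquad A'=\{H>x\},\qquad Z=Y-\eta(t).$$
The event $A$ consists of the cases $(X,Y)=(t,1)$, $t<X<x$ and $(X,Y)=(x,0)$. The event $A'$ consists of the cases $(X,Y)=(x,1)$ and $X>x$. Hence,
$$\mathbb E_b[Z\mathbf 1_A]\ge v\,P_b(X=t)-1/J,\qquad \mathbb E_b[Z\mathbf 1_{A'}]\le1/J+\delta P_b(A').$$
Let $a=P_b(A\cap E)$ and $a'=P_b(A'\cap E)$. Averaging the alignment inequality with $b'=b$ over the levels of $H$ in $A$ and in $A'$ gives
$$a'\,\mathbb E_b[Z\mathbf 1_{A\cap E}]\le a\,\mathbb E_b[Z\mathbf 1_{A'\cap E}]+\alpha aa' .$$
Since $|Z|\le1$, intersecting with $E$ changes each expectation by at most $\varepsilon_b$. Therefore,
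$$a'\big(v\,P_b(X=t)-1/J-\varepsilon_b\big)\le1/J+\delta(a'+\varepsilon_b)+\varepsilon_b+\alpha a' .$$
This gives $g_ba'\le2/J+3\varepsilon_b$, and so $g_bP_b(A')\le2/J+4\varepsilon_b$. The event $A'$ contains $\{X>t+J\}$.

The same bound holds for $\{X<t-J\}$, by repeating the argument with $x\in[t-J,t-1]$, $A=\{x<H\le t\}$, $A'=\{H\le x\}$ and $Z=\eta(t)-Y$. This proves Eq. (8).

**Step 2: calibration ties each such value to its location.** Let $\nu_b=P(B=b)\,g_b$. From now on, sums run over values with $\nu_b>0$. For these values,
$$\big|\mathbb E_bY-\eta(t(b))\big|\le\delta\big(J/N+P_b(|X-t(b)|>J)\big).$$
Using Eq. (8), $\mathrm{ECE}(B)\le2\alpha$ and $P(E^c)\le\alpha/2$, we obtain
$$\sum_b\nu_b\,\big|b-\eta(t(b))\big|\le2\alpha+\delta(5/J+4\alpha)\le11\alpha .\tag{9}$$

**Step 3: monotonicity requires the opposite order.** If $b<b'$, then $t(b)\ge t(b')$, and thus
$$\frac\delta N\,|t(b)-t(b')|=\eta(t(b))-\eta(t(b'))\le|b-\eta(t(b))|+|b'-\eta(t(b'))| .$$
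Let $\Gamma=\sum_b\nu_b$. Multiplying by $\nu_b\nu_{b'}$, summing over all ordered pairs and using Eq. (9) gives
$$\frac\delta N\sum_{b,b'}\nu_b\nu_{b'}\,|t(b)-t(b')|\le22\,\alpha\,\Gamma .\tag{10}$$

For each $x$, the values $b$ with $t(b)=x$ have total weight at most $vP(X=x)\le1/(4N)$. Suppose $\Gamma\ge1/N$. At most $\Gamma N+1\le2\Gamma N$ integers lie within distance $\Gamma N/2$ of a given $t(b)$, and they carry weight at most $\Gamma/2$. Hence, the double sum in Eq. (10) is at least $\Gamma^3N/4$. It follows that
$$\Gamma^2\le88\alpha/\delta=88\delta^2 .$$
If instead $\Gamma<1/N$, then $\Gamma\le\delta$. In both cases, $\Gamma\le10\delta$.

Finally, the definition of $g_b$ gives $\Gamma\ge v\lambda-\alpha-\delta$. Therefore $\lambda\le12\delta/v$, which concludes the proof. ∎
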